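# Index-Free Probabilistic Bounds on Eigenvalues of Random Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernel methods take their output from the spectrum of a random kernel matrix, so it matters how much each eigenvalue varies between samples. We show that, for any Mercer kernel bounded by $R^2$, every eigenvalue of the normalized kernel matrix satisfies a Bernstein inequality whose variance factor is $R^2/n$ times its own expectation. The constant is universal: no index, dimension, spectral gap or logarithm appears. The bound extends to linear combinations of eigenvalues, which shows that small gaps improve concentration. As a case study, we treat matrices with independent bounded entries and prove, up to universal constants, the conjecture of Alon, Krivelevich and Vu on their interior eigenvalues.

## 1 INTRODUCTION

Kernel principal component analysis, spectral clustering and data-dependent risk bounds all use the eigenvalues of a kernel matrix. The informative eigenvalues are often far smaller than the largest one and lie close together. A useful error bar should therefore scale with the eigenvalue under study, and should not require it to be isolated.

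The asymptotic theory is due to (Koltchinskii & Giné, 2000). For finite samples, (Shawe-Taylor et al., 2005) gave one bound for all eigenvalues, and (Reyhani et al., 2011) proposed a refinement in terms of the adjacent spectral gap. Bounds that scale with the eigenvalue are also known, but they pay for the index, for a dimension, or for small gaps. The obstacle is that an interior eigenvalue is neither convex nor concave in the matrix.

In this paper we remove these costs. Every eigenvalue concentrates around its mean as well as Bernstein's inequality guarantees for an average of $n$ independent variables in $[0,R^2]$ with the same mean, up to a universal constant. The same method answers a question of (Alon et al., 2002).

Section 2 reviews earlier bounds. Section 3 contains the main theorem, its proof, and refinements for small gaps and smooth kernels. Section 4 studies matrices with independent entries as a case study.

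## 2 PREVIOUS RESULTS

We work under the following assumption, which covers all bounded Mercer kernels.

**Assumption 1.** *The points $x_1,\dots,x_n$ are independent. The kernel is $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a measurable map $\Phi$ into a separable real Hilbert space, and $k(x,x)\le R^2$. The kernel matrix is $[K_n]_{jl}=\frac1nk(x_j,x_l)$.*

Eigenvalues are listed in decreasing order with multiplicity, and $\bar\lambda_i=\mathbb E\lambda_i(K_n)$. For identically distributed points, $\ell_1\ge\ell_2\ge\dots$ are the eigenvalues of the kernel integral operator. For symmetric operators we write $\langle A,B\rangle=\operatorname{tr}AB$. The letter $C$ denotes positive universal constants, which may change between occurrences.

**Theorem 2.1** (Shawe-Taylor et al., 2005). *Under Assumption 1,*
$$P\{|\lambda_i(K_n)-\bar\lambda_i|>\epsilon\}\le2\exp(-2n\epsilon^2/R^4).$$

This bound is the same for large and small eigenvalues. The next result was designed to distinguish them.

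**Theorem 2.2** (Reyhani et al., 2011). *Under Assumption 1, let $i<n$ and let $\Gamma_i$ be the supremum of $\lambda_i(K_n)-\lambda_{i+1}(K_n)$ over all samples. Then*
$$P\{|\lambda_i(K_n)-\bar\lambda_i|>\epsilon\}\le2\exp\big(-2\epsilon^2/(n\Gamma_i^2)\big).$$

The original statement has the observed gap in place of $\Gamma_i$ and omits the leading factor 2. The observed gap is random, and we have given the form that its bounded difference proof supports. This form improves on Theorem 2.1 only if the gap is below $R^2/n$ for every possible sample.

The closest further results are of two kinds. The first kind is centered at the mean. The sum of the top $i$ eigenvalues is self-bounding (see Boucheron et al., 2013, and, for localized bounds on such sums, Blanchard et al., 2007). Subtracting two such sums gives $\lambda_i(K_n)$ a variance factor of order $R^2(\bar\lambda_1+\dots+\bar\lambda_i)/n$. (Maurer, 2010) states a bound for every index with a factor of order $R^2\bar\lambda_1/n$. Neither factor decreases with $i$.

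The second kind is centered at $\ell_i$. In a $d$-dimensional feature space, (Gittens & Tropp, 2011) obtain deviations of order
$$R\sqrt{\ell_i(t+\log d)/n}+R^2(t+\log d)/n$$
with probability $1-2e^{-t}$. The relative bounds of (Braun, 2006), (Araya Valdivia, 2018) and (Barzilai & Shamir, 2024) involve a truncation level or a dimension, with conditions on the eigenfunctions. Those of (Jirak & Wahl, 2023) and (Stankewitz & Wahl, 2026) are very accurate, but require relative gap conditions.

## 3 RESULTS

A simple case shows the difficulty. For $k(x,y)=\mathbf 1\{x=y\}$ on a discrete set, the eigenvalues of $nK_n$ are the sorted cell counts. Suppose exactly $i$ cells are occupied, each by $N$ points. Deleting any of these $iN$ points lowers the $i$-th eigenvalue by one, so an argument based on worst-case deletions loses a factor $i$. Our main result shows that this loss is not real.

**Theorem 3.1** (Index-free bound on eigenvalues of kernel matrices). *Under Assumption 1, for every $1\le i\le n$ and $\epsilon>0$,*
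$$\operatorname{Var}\lambda_i(K_n)\le C\,\frac{R^2}{n}\,\bar\lambda_i,\tag{1}$$
$$P\{|\lambda_i(K_n)-\bar\lambda_i|>\epsilon\}\le2\exp\Big(-\frac{n\epsilon^2}{CR^2(\bar\lambda_i+\epsilon)}\Big).\tag{2}$$
*Moreover, for every $w\in\mathbb R^n$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_iw_i\big(\lambda_i(K_n)-\bar\lambda_i\big)\Big|\le C\sqrt{\frac{R^2t}{n}\sum_iw_i^2\bar\lambda_i}+C\,\frac{R^2}{n}\big(t\|w\|_\infty+\|w\|_1\big).\tag{3}$$

The proof uses three lemmas. The first bounds the change of a smoothed eigenvalue count through the eigenvectors in a window, taken at both ends of the perturbation. It combines a determinant identity in the spirit of the Birman–Kreĭn formula with the double eigenbasis expansion behind Klein's inequality.

Fix $\eta\ge4$. For real $s$, let $I_s=[s,s+\eta]$ and
$$c_s(u)=\min\{(u-s)_+,\eta\},\qquad r_s(u)=\frac1{\eta+\operatorname{dist}(u,I_s)},\qquad P_s(A)=\mathbf 1_{I_s}(A).$$

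**Lemma 1** (Local perturbation bound). *Let $A,B$ be real symmetric matrices, $E=B-A$, and $\Delta=\operatorname{tr}c_s(B)-\operatorname{tr}c_s(A)$. If $|\Delta|\le\eta/2$, then $|\Delta|\le\Theta_s(A,B)+\Theta_s(B,A)$, where*
$$\Theta_s(A,B)=\sup_{0\preceq H\preceq P_s(A)}|\operatorname{tr}EH|+12\operatorname{tr}\big(P_s(A)\,E\,r_s(B)\,E\big).$$

**Proof.** We drop the subscript $s$. Let $\varphi(\theta)=\sin\theta+\frac\pi2(1-\cos\theta)$. Since $|\varphi'|,|\varphi''|\le2$, we have $\varphi(\theta)\le\min\{\theta+\theta^2,2|\theta|\}$. Also $\varphi(\theta)\ge\theta$ on $[-\pi,\pi]$. This is clear for $\theta\le0$. On $[0,\pi]$ the difference vanishes at both ends, and its derivative $\sin\theta\,(\frac\pi2-\tan\frac\theta2)$ is first positive and then negative.

Let $e^{\mathrm i\theta_j}$, with $|\theta_j|\le\pi$, be the eigenvalues of the unitary matrix $U=e^{2\pi\mathrm i\,c(B)/\eta}e^{-2\pi\mathrm i\,c(A)/\eta}$. Exchanging $A$ and $B$ replaces $U$ by $U^*$, so we may assume $\sum\theta_j\ge0$. Taking determinants gives $\sum\theta_j\equiv2\pi\Delta/\eta$ modulo $2\pi$. As $2\pi|\Delta|/\eta\le\pi$, it follows that
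$$2\pi|\Delta|/\eta\le\sum_j\theta_j\le\sum_j\varphi(\theta_j).$$

Let $(\alpha_a,u_a)$ and $(\beta_b,v_b)$ be orthonormal eigensystems of $A$ and $B$, and put $p_{ab}=\langle u_a,v_b\rangle^2$. The last sum equals $\operatorname{Im}\operatorname{tr}U+\frac\pi2\operatorname{Re}\operatorname{tr}(I-U)$. Expanding it in these bases gives
$$|\Delta|\le\sum_{a,b}p_{ab}\,G(\alpha_a,\beta_b),\qquad G(\alpha,\beta)=\frac\eta{2\pi}\,\varphi\Big(\frac{2\pi}\eta\big(c(\beta)-c(\alpha)\big)\Big).$$

Define $\psi^+(u)=\frac{u-s}\eta\mathbf 1_I(u)$ and $\psi^-=\mathbf 1_I-\psi^+$. On $\mathbb R$, the function $\psi^-(u)+u/\eta$ is nondecreasing and $\psi^+(u)-u/\eta$ is nonincreasing. Hence, for $\alpha,\beta$ in either order,
$$c(\beta)-c(\alpha)=\int_\alpha^\beta(\psi^-+\psi^+)\le(\beta-\alpha)\big(\psi^-(\beta)+\psi^+(\alpha)\big)+\frac{(\beta-\alpha)^2}\eta.$$
So the remainder $\mathcal R=G(\alpha,\beta)-(\beta-\alpha)(\psi^-(\beta)+\psi^+(\alpha))$ is at most $8(\beta-\alpha)^2/\eta$. It is also at most $4|\beta-\alpha|$. If neither point lies in $I$, then $\mathcal R=0$, because the argument of $\varphi$ is $0$ or $\pm2\pi$. Therefore
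$$\mathcal R\le\frac{12(\beta-\alpha)^2}{\eta+|\beta-\alpha|}\mathbf 1\{\alpha\in I\text{ or }\beta\in I\}\le12(\beta-\alpha)^2\big(\mathbf 1_I(\alpha)r(\beta)+\mathbf 1_I(\beta)r(\alpha)\big).$$
Sum against $p_{ab}$, using $(\beta_b-\alpha_a)\langle u_a,v_b\rangle=\langle u_a,Ev_b\rangle$. The linear terms give $\operatorname{tr}E\psi^-(B)+\operatorname{tr}E\psi^+(A)$, and the remainder gives the two quadratic traces. □

The second lemma recovers eigenvalues from smoothed counts. Smoothing the counting function is a standard device (see Guionnet & Zeitouni, 2000). Let $N_A(s)=\eta^{-1}\operatorname{tr}c_s(A)$. Let $h_i$ equal $0$ up to $i-\frac34$, equal $1$ from $i-\frac14$ on, and be linear in between. For a fixed interval $J$ that is bounded below, define
$$\mu_i(A)=\int_Jh_i(N_A(s))\,ds,\qquad D_i(A)=\{s\in J:i-1<N_A(s)<i\},\qquad V_i(A)=\frac1\eta\int_{D_i(A)}P_s(A)\,ds.$$

**Lemma 2** (Smoothed eigenvalues).

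*(a) $N_A(s)\ge i$ for $s\le\lambda_i(A)-\eta$, and $N_A(s)\le i-1$ for $s\ge\lambda_i(A)$.*

*(b) The $V_i(A)$ are positive semidefinite functions of $A$, with $\sum_iV_i(A)\preceq I$ and $\operatorname{tr}V_i(A)\le1$.*

*(c) Suppose $B-A=Y-Y'$, where $Y,Y'\succeq0$ have trace at most one. Then*
$$\mu_i(B)-\mu_i(A)=\int\chi(s)\big(N_B(s)-N_A(s)\big)\,ds\quad\text{for some }0\le\chi\le2\cdot\mathbf 1_{D_i(A)\cap D_i(B)},\tag{4}$$
$$|\mu_i(B)-\mu_i(A)|\le\frac2\eta\int_{D_i(A)}\Theta_s(A,B)\,ds+\frac2\eta\int_{D_i(B)}\Theta_s(B,A)\,ds.\tag{5}$$

**Proof.** Part (a) is immediate. For (b), the sets $D_i(A)$ are disjoint and $\int_{\mathbb R}P_s(A)\,ds=\eta I$. The function $N_A$ is Lipschitz and nonincreasing, with $-N_A'(s)=\eta^{-1}\operatorname{tr}P_s(A)$ almost everywhere. So $\operatorname{tr}V_i(A)$ is its decrease over the interval $D_i(A)$, which is at most one.

For (c), write $A=M+Y'$ and $B=M+Y$. Adding $Y$ or $Y'$ to $M$ moves the ordered eigenvalues upwards by a total of at most one. Thus $|\operatorname{tr}c_s(B)-\operatorname{tr}c_s(A)|\le1$ and $|N_B-N_A|\le\frac14$. If $h_i(N_A(s))\ne h_i(N_B(s))$, both counts must then lie in $(i-1,i)$. Taking $\chi$ to be the difference quotient of $h_i$, and zero where the counts agree, gives (4). Lemma 1 then gives (5). □

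The third lemma is a variant of the entropy method (Boucheron et al., 2013). It uses the chain rule in place of tensorization, so that a conditional expectation stays inside the square.

**Lemma 3** (Entropy bound). *Let $X=(X_1,\dots,X_n)$ have a product law $P$, and let $\mathcal F_m=\sigma(X_1,\dots,X_m)$. For bounded $f$, let $dQ=e^f\,dP/\mathbb Ee^f$ and $\mathcal H(Q)=\mathbb E_Q\log(dQ/dP)$. Suppose that functions $g_m\ge0$ satisfy*
$$f(x)-f(x')\le g_m(x,x_m')+e^{f(x')-f(x)}g_m(x',x_m)\tag{6}$$
*whenever $x,x'$ differ only in coordinate $m$. Then*
$$\mathcal H(Q)\le4\sum_m\mathbb E_Q\Big(\mathbb E_Q\big[g_m(X,X_m')\mid\mathcal F_m,X_m'\big]\Big)^2,$$
*where $X_m'$ is independent of $X$ and has the original law of $X_m$.*

**Proof.** Write $\operatorname{Ent}L=\mathbb EL\log L-\mathbb EL\log\mathbb EL$ and $L_m=\mathbb E[e^f\mid\mathcal F_m]$. By telescoping, $\mathcal H(Q)\,\mathbb Ee^f=\sum_m\mathbb E\operatorname{Ent}_{X_m}L_m$.

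Fix $X_1,\dots,X_{m-1}$. Let $L,L'$ be the values of $L_m$ at two independent draws $y,y'$ of $X_m$. Put $\bar g(y,y')=\mathbb E_Q[g_m(X,y')\mid\mathcal F_{m-1},X_m=y]$. Jensen's inequality under this conditional law, followed by (6), gives
$$\log(L/L')\le\bar g(y,y')+(L'/L)\,\bar g(y',y).$$
Consequently,
$$\operatorname{Ent}L\le\operatorname{Cov}(L,\log L)\le\mathbb E\big[L\,(\log(L/L'))_+^2\big]\le2\,\mathbb E\big[L\,\bar g(y,y')^2+L'\,\bar g(y',y)^2\big]=4\,\mathbb E\big[L\,\bar g(y,y')^2\big].$$
Sum over $m$ and divide by $\mathbb Ee^f$. □

**Proof of Theorem 3.1.** We prove a more general statement. Let $S=\sum_mY_m$ be a finite sum of independent positive semidefinite operators of finite rank, with $\operatorname{tr}Y_m\le1$. We show that (1)–(3) hold for $\lambda_i=\lambda_i(S)$ and finitely supported $w$, with $R^2/n$ replaced by $1$. The theorem is the case $Y_m=\Phi(x_m)\otimes\Phi(x_m)/R^2$, in which $\lambda_i(S)=n\lambda_i(K_n)/R^2$.

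Take $\eta=4$ and $J=[1,\infty)$. For $s\in J$, both $c_s$ and $\mathbf 1_{I_s}$ vanish at zero. Lemmas 1 and 2 therefore apply on any finite-dimensional subspace containing the ranges involved. By Lemma 2(a),
$$0\le\lambda_i-\mu_i\le\min\{5,\lambda_i\}.\tag{7}$$
Also, $V_i=0$ unless $\lambda_i>1$, and $V_i$ is supported on eigenvalues within distance $4$ of $\lambda_i$.

*Step 1: increments.* Let $\|w\|_\infty\le1/56$, $f=\sum w_i\mu_i(S)$ and $W=\sum|w_i|V_i(S)$. Replacing $Y_m$ by $Y_m'$ produces $S',f',W'$. The perturbation $E=Y_m'-Y_m$ satisfies $\pm E\preceq Y_m+Y_m'$ and $E^2\preceq2(Y_m+Y_m')$. Since $r_s\le\frac14$, we get $\Theta_s(S,S')\le7\langle Y_m+Y_m',P_s(S)\rangle$. By (5) and Lemma 2(b),
$$|f-f'|\le14\,\langle Y_m+Y_m',W+W'\rangle\le56\|w\|_\infty\le1.$$
Thus (6) holds with $g_m=14e\,\langle Y_m+Y_m',W\rangle$.

*Step 2: removing the fresh point.* Let $W_m=\mathbb E_Q[W\mid\mathcal F_m]$, let $\delta_m$ be the Hilbert–Schmidt norm of $W_m-W_{m-1}$, and let $\|\cdot\|_Q$ be the $L^2$ norm under $Q$. Lemma 3 gives
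$$\mathcal H(Q)\le C\sum_m\|\langle Y_m+Y_m',W_m\rangle\|_Q^2.$$
The term with $Y_m'$ evaluates empirical eigenvectors at a point outside the sample. We control it by a martingale comparison, similar in spirit to online-to-batch conversion (Cesa-Bianchi et al., 2004).

Because $|f-f'|\le1$, the $Q$-law of $Y_m$ given $\mathcal F_{m-1}$ has density at least $1/e$ with respect to the law of $Y_m'$. Both operators have Hilbert–Schmidt norm at most one, so
$$\|\langle Y_m',W_m\rangle\|_Q\le\sqrt e\,\|\langle Y_m,W_{m-1}\rangle\|_Q+\|\delta_m\|_Q\le\sqrt e\,\|\langle Y_m,W_m\rangle\|_Q+3\|\delta_m\|_Q.$$
Jensen's inequality gives $\|\langle Y_m,W_m\rangle\|_Q\le\|\langle Y_m,W\rangle\|_Q$. Orthogonality of martingale increments gives $\sum_m\|\delta_m\|_Q^2\le\mathbb E_Q\operatorname{tr}W^2$. Hence
$$\mathcal H(Q)\le C\,\mathbb E_Q\Big[\sum_m\langle Y_m,W\rangle^2+\operatorname{tr}W^2\Big].\tag{8}$$
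By Cauchy–Schwarz and Lemma 2(b), $\langle Y_m,W\rangle^2\le\langle Y_m,W^2\rangle$ and $W^2\preceq\sum w_i^2V_i$. Moreover $\langle S,V_i\rangle+\operatorname{tr}V_i\le(\lambda_i+5)\mathbf 1\{\lambda_i>1\}\le6\lambda_i$. So, for a universal $C_0\ge28$,
$$\mathcal H(Q)\le C_0\sum_iw_i^2\,\mathbb E_Q\lambda_i.\tag{9}$$

*Step 3: variance.* Take $w=\theta e_i$, divide (9) by $\theta^2$, and let $\theta\to0$. This gives $\operatorname{Var}\mu_i\le2C_0\mathbb E\lambda_i$. By (7), $\mathbb E(\lambda_i-\mu_i)^2\le5\mathbb E\lambda_i$, and (1) follows.

*Step 4: tails.* We use Herbst's argument along a curve. Put $\nu_i=\mu_i+5\ge\lambda_i$ and $\Lambda(w)=\log\mathbb E\exp\sum w_i\nu_i$. For $\|w\|_\infty\le1/(2C_0)$, inequality (9) yields
$$\sum_i(w_i-C_0w_i^2)\,\partial_i\Lambda(w)\le\Lambda(w).$$
For $0\le\tau\le1$, the curve $w_i(\tau)=\tau w_i/(1-(1-\tau)C_0w_i)$ stays in this cube and satisfies $\tau w_i'(\tau)=w_i(\tau)-C_0w_i(\tau)^2$. So $\Lambda(w(\tau))/\tau$ is nonincreasing. Comparing $\tau=1$ with $\tau\to0$ gives
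$$\Lambda(w)\le\sum_i\frac{w_i\,\mathbb E\nu_i}{1-C_0w_i}\le\sum_i(w_i+2C_0w_i^2)\,\mathbb E\nu_i.$$
For arbitrary $w$, apply this to small multiples of $\pm w$ and use Chernoff's method. With probability at least $1-2e^{-t}$,
$$\Big|\sum_iw_i(\mu_i-\mathbb E\mu_i)\Big|\le C\sqrt{t\sum_iw_i^2(\mathbb E\lambda_i+5)}+Ct\|w\|_\infty.$$
Now (3) follows from (7) and $\sqrt t\,\|w\|_2\le t\|w\|_\infty+\|w\|_1$. Finally, (2) is the case $w=e_i$, in which only $t\ge\log2$ needs to be considered. □

The theorem improves the exponent of Theorem 2.1 by a factor of order $i$. It also gives an error bar that depends only on the observed eigenvalue.

**Corollary 3.1.** *Under Assumption 1,*
$$P\{|\lambda_i(K_n)-\bar\lambda_i|>\epsilon\}\le2\exp\Big(-\frac{i\,n\epsilon^2}{CR^4}\Big),\qquad P\Big\{\big|\sqrt{\lambda_i(K_n)}-\sqrt{\bar\lambda_i}\big|>CR\sqrt{t/n}\Big\}\le2e^{-t}.$$

**Proof.** Since $\operatorname{tr}K_n\le R^2$, we have $0\le\lambda_i(K_n)\le R^2/i$. We may thus assume $\bar\lambda_i+\epsilon\le2R^2/i$ in (2), which proves the first bound. The second follows from (2), because $|x-y|\le u\sqrt y+u^2$ implies $|\sqrt x-\sqrt y|\le2u$. □

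Up to constants, the first bound is also stronger than Theorem 2.2, unless the gap is at most $R^2/(n\sqrt i)$ for every possible sample.

**Example 1** (Sharpness). Fix $i$ and $0<p\le1/(2i)$, and let $e_1,\dots,e_i$ be orthonormal. Let $\Phi(x)$ equal $Re_j$ with probability $2p$ for each $j<i$, equal $Re_i$ with probability $p$, and vanish otherwise. Outside an event of probability exponentially small in $n$, the variable $n\lambda_i(K_n)/R^2$ is the Binomial$(n,p)$ count of $Re_i$. So $\lambda_i(K_n)$ is asymptotically normal, with variance asymptotic to $(1-p)R^2\bar\lambda_i/n$. The variance factor in (1) and (2) is therefore optimal up to a constant, for every index.

### 3.1 SMALL SPECTRAL GAPS

(Reyhani et al., 2011) observed in simulations that eigenvalues with smaller gaps fluctuate less. Inequality (3) gives a rigorous bound of this kind, in terms of expected gaps.

**Corollary 3.2.** *Under Assumption 1, let $1\le q\le\min\{i,n-i+1\}$ be an integer. With probability at least $1-4e^{-t}$,*
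$$|\lambda_i(K_n)-\bar\lambda_i|\le(\bar\lambda_{i-q+1}-\bar\lambda_{i+q-1})+CR\sqrt{\frac{t\,\bar\lambda_{i-q+1}}{qn}}+C\,\frac{R^2}n\Big(1+\frac tq\Big).$$

**Proof.** The eigenvalue $\lambda_i$ lies between the average of $\lambda_i,\dots,\lambda_{i+q-1}$ and the average of $\lambda_{i-q+1},\dots,\lambda_i$. Apply (3) to both averages. □

For instance, let $\sigma^2=R^2\bar\lambda_i/n$ and $g\le\sigma$. Suppose the expected eigenvalues within $q\approx(\sigma/g)^{2/3}$ places of $i$ are of order $\bar\lambda_i$ and spaced by at most $g$. The fluctuation bound then falls from order $\sigma$ to order $(g\sigma^2)^{1/3}+R^2/n$.

### 3.2 SMOOTH KERNELS AND EIGENVECTORS

When the spectrum decays quickly, $R^2$ can be replaced by a local quantity. Suppose the points are identically distributed and $k(x,y)=\sum_j\ell_j\phi_j(x)\phi_j(y)$ is the Mercer expansion. For $\ell_i>0$, define
$$d_i=\sup_x\sum_j\min\{1,\ell_j/\ell_i\}\,\phi_j(x)^2,$$
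so that $i\le d_i\le R^2/\ell_i$. For uniformly bounded eigenfunctions and polynomial or geometric decay, $d_i$ is of order $i$.

**Theorem 3.2.** *In this setting, let $s$ be a median of $\lambda_i(K_n)$. If $t\ge1$ and $n\ge Cd_i(t+\log d_i)$, then*
$$P\big\{|\lambda_i(K_n)-s|>C\ell_i\sqrt{d_it/n}\big\}\le3e^{-t}.$$

A direct use of the matrix Bernstein inequality, centered at $\ell_i$, would put $t+\log d_i$ under the square root.

**Proof.** We need the intrinsic-dimension Bernstein inequality (Minsker, 2017; Tropp, 2015, Theorem 7.3.1). Let $Z$ be a sum of independent centered symmetric matrices of norm at most $L$, with $\mathbb EZ^2\preceq V$ and $v=\|V\|$. For $u\ge\sqrt v+L/3$,
$$P\{\|Z\|>u\}\le8\,\frac{\operatorname{tr}V}v\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$
This extends to the operators below by finite-dimensional truncation.

Take $\Phi=(\sqrt{\ell_j}\phi_j)_j$, and set
$$\hat\Sigma=\tfrac1n\sum_m\Phi(x_m)\otimes\Phi(x_m),\qquad\Sigma=\operatorname{diag}(\ell_j),\qquad D=\operatorname{diag}\big(\min\{1,\ell_i/\ell_j\}^{1/2}\big).$$
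Then $\|D\Phi\|^2\le d_i\ell_i$. Apply the inequality with $L=d_i\ell_i/n$ and $V=LD\Sigma D$. The event $\mathcal G=\{\|D(\hat\Sigma-\Sigma)D\|\le\ell_i/2\}$ fails with probability at most $8d_ie^{-n/(10d_i)}\le e^{-t}<\frac12$. On $\mathcal G$, restriction to the coordinates $j\ge i$ shows that $\lambda:=\lambda_i(K_n)=\lambda_i(\hat\Sigma)\le3\ell_i/2$. In particular $s\le3\ell_i/2$.

Let $M=D\hat\Sigma D+s(I-D^2)$. Since $M-sI=D(\hat\Sigma-sI)D$, the law of inertia shows that $s$ is a median of $\lambda_i(M)$. Split the finite-rank term $s(I-D^2)$ into deterministic pieces of trace at most $L$. The general statement in the proof of Theorem 3.1 then applies to $M/L$. By (1), $|\mathbb E\lambda_i(M)-s|^2\le CL\,\mathbb E\lambda_i(M)$, so $\mathbb E\lambda_i(M)\le C\ell_i$. By (3), with probability at least $1-2e^{-t}$,
$$|\lambda_i(M)-s|\le C\ell_i\sqrt{d_it/n}.$$

It remains to compare $\lambda_i(M)$ with $\lambda$. For a unit vector $v$, let $p=\langle v,D\hat\Sigma Dv\rangle$ and $q=\|Dv\|^2$. Since $D\Sigma D+\ell_iD^2\succeq\ell_iI$, we have $p+\ell_iq\ge\ell_i/2$ on $\mathcal G$. Furthermore,
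$$\langle v,(M-sI)v\rangle=(p+\ell_iq)\,\frac{p/q-s}{p/q+\ell_i}.$$
The fraction increases with $p/q$, which is the Rayleigh quotient of $\hat\Sigma$ at $Dv$. On $\mathcal G$, the Courant–Fischer theorem therefore gives
$$|\lambda_i(M)-s|\ge\frac{\ell_i}2\,\frac{|\lambda-s|}{\lambda+\ell_i}\ge\frac{|\lambda-s|}5.\qquad\square$$

**Remark 3.1** (Delocalized eigenvectors). Under Assumption 1 alone,
$$\operatorname{Var}\lambda_i(K_n)\le C\,\mathbb E\max\lambda^2\|u\|_4^4+CR^4/n^2,$$
where the maximum is over unit eigenpairs $(\lambda,u)$ of $K_n$ with $|\lambda-\lambda_i(K_n)|\le4R^2/n$. Indeed, the vector $(\langle Y_m,V_i\rangle)_m$ is a convex combination of zero and the vectors $(n\lambda u_m^2/R^2)_m$. It suffices to use (8) in place of (9) in Step 3, together with $|\lambda_i-\mu_i|\le5$. ◁

## 4 CASE STUDY: MATRICES WITH INDEPENDENT ENTRIES

(Achlioptas et al., 2002) accelerate kernel methods by randomly discarding or rounding entries of $K_n$. Given the data, the resulting symmetric matrix has independent bounded entries with unequal means and variances.

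For such matrices, with entries bounded by one, (Alon et al., 2002) proved the tail bound $4e^{-t^2/(32i^2)}$ for the $i$-th eigenvalue. They conjectured that every eigenvalue should be as concentrated as the first. (Meckes, 2004) reduced the factor $i^2$ to order $i$. We remove the index, which to our knowledge has not been done before.

**Theorem 4.1.** *Let $A$ be a real symmetric $n\times n$ matrix whose entries $a_{jl}$, $j\le l$, are independent, each with values in an interval of length at most one. For every $i$, every median $M_i$ of $\lambda_i(A)$ and every $t>0$,*
$$P\{|\lambda_i(A)-M_i|\ge t\}\le4e^{-t^2/C}.$$

We use the convex concentration inequality of (Talagrand, 1995), as stated in (Meckes, 2004, Corollary 4). A convex $L$-Lipschitz function of independent variables, each in an interval of length one, deviates from its median by $u$ or more with probability at most $4e^{-u^2/(4L^2)}$.

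**Proof.** Fix $b\in\mathbb R$ and $\eta\ge4$. Apply Lemma 2 with $J=[b,b+\eta]$, and write $\mu=\mu_i$ and $V=V_i(A)$. Then $0\le\mu\le\eta$, with $\mu=0$ if $\lambda_i\le b$ and $\mu=\eta$ if $\lambda_i\ge b+2\eta$.

Put $z=b+\eta+\mathrm i\eta$. Let $A^{(j)}$ be $A$ without row and column $j$, and let $a_j$ be column $j$ without its diagonal entry. Define
$$G_j=(A^{(j)}-z)^{-1},\qquad y_j=G_ja_j,\qquad Z_j=1+\|y_j\|^2,\qquad\rho_{jl}=\|G_je_l\|\le1/\eta.$$
The coordinates of $y_j$ are denoted $y_{jl}$, and we set $y_{jj}=\rho_{jj}=0$. By the Schur complement formula, the reciprocal of $[(A-z)^{-1}]_{jj}$ has imaginary part $-\eta Z_j$. Since $V\preceq\mathbf 1_{[b,b+2\eta]}(A)\preceq2\eta\operatorname{Im}(A-z)^{-1}$, we get $V_{jj}\le2/Z_j$. As $\operatorname{tr}V\le1$,
$$\sum_jV_{jj}^2Z_j\le2.\tag{10}$$

*Step 1: increments.* Let $B=A+E$ be obtained by changing the entry $a_{jl}=a_{lj}$ by $\delta$, with $|\delta|\le1$. Then $E$ is of the form required in Lemma 2(c), and $|\operatorname{tr}EH|\le2\sqrt{H_{jj}H_{ll}}$ for all $H\succeq0$. Also,
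$$\operatorname{tr}\big(P_s(A)Er_s(B)E\big)\le2\delta^2\big(P_s(A)_{jj}\,r_s(B)_{ll}+P_s(A)_{ll}\,r_s(B)_{jj}\big).$$
Suppose $j\ne l$, and extend $G_je_l$ by a zero in position $j$. Then
$$(B-z)G_je_l=e_l+\big(y_{jl}+\delta[G_j]_{ll}\big)e_j.$$
For $s\in J$ we have $r_s(u)\le2/|u-z|$, and hence
$$r_s(B)_{ll}\le2\|(B-z)^{-1}e_l\|\le4\rho_{jl}+2|y_{jl}|.$$
If $j=l$, we simply use $r_s\le1$. Inserting these bounds in (5) and applying Cauchy–Schwarz in $s$ gives
$$|\mu(B)-\mu(A)|\le C\big(\gamma_{jl}(A,\delta)+\gamma_{jl}(B,\delta)\big),\tag{11}$$
where
$$\gamma_{jl}(A,\delta)=\sqrt{V_{jj}V_{ll}}+V_{jj}\big(|\delta|\rho_{jl}+|y_{jl}|\big)+V_{ll}\big(|\delta|\rho_{lj}+|y_{lj}|\big).$$

Large increments can be bounded from one end alone. By (4), $\mu(B)-\mu(A)=\operatorname{tr}\Omega(B)-\operatorname{tr}\Omega(A)$ with $\Omega=\eta^{-1}\int\chi(s)c_s\,ds$. The derivative $\Omega'$ is $(2/\eta)$-Lipschitz, and $0\preceq\Omega'(A)\preceq2V$. Summing Taylor's formula against the weights $p_{ab}$ of Lemma 1 gives
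$$|\mu(B)-\mu(A)|\le|\operatorname{tr}E\Omega'(A)|+\eta^{-1}\operatorname{tr}E^2\le4\sqrt{V_{jj}V_{ll}}+2/\eta.\tag{12}$$

Now let $f=\theta\mu$ with $|\theta|\le\eta$. If $|\mu(B)-\mu(A)|\ge4/\eta$, then (12) bounds this increment by $8\gamma_{jl}(A,\delta)$. Otherwise $|f(B)-f(A)|\le4$, and we use (11). In both cases (6) holds with $g_{jl}=C|\theta|\gamma_{jl}$.

*Step 2: entropy.* Reveal the entries $j\le l$ in lexicographic order. Each full row of $A$ is then revealed from left to right. Let $\mathcal F_{jl}=\mathcal F_{lj}$ be generated by the entries up to and including $a_{jl}$. Put $\tau_{jl}=(a_{jl}-\mathbb Ea_{jl})^2+\operatorname{Var}a_{jl}$. This is the mean of $\delta^2$ over the fresh entry, so $\tau_{jl}\le1$. Lemma 3, Jensen's inequality, $\operatorname{tr}V\le1$ and (10) give
$$\mathcal H(Q)\le C\theta^2\Big(1+\sum_{j\ne l}\mathbb E_Q\Big[\tau_{jl}\big(\mathbb E_Q[V_{jj}\rho_{jl}\mid\mathcal F_{jl}]\big)^2\Big]\Big).\tag{13}$$
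Let $T_{jl}=\sum_{q>l}\tau_{jq}\rho_{jq}^2$. We claim that
$$\mathbb E_Q\big[(1+T_{jl}/Z_j)^2\mid\mathcal F_{jl}\big]\le C.\tag{14}$$

To prove this, work first under $P$, conditionally on $\mathcal F_{jl}$ and $A^{(j)}$. Let $v=\sum_{q>l}\rho_{jq}^2\operatorname{Var}a_{jq}$ and $u\ge1$. The variable $T_{jl}$ has mean $2v$ and is a sum of independent terms in $[0,\eta^{-2}]$. So $\mathbb Ee^{\eta^2T_{jl}}\le e^{4\eta^2v}$, and $T_{jl}\le4v+u$ except with probability $e^{-u\eta^2}$.

The norm $\|y_j\|$ is convex and $(1/\eta)$-Lipschitz in the unrevealed entries, and $\mathbb E\|y_j\|^2\ge v$. Integrating Talagrand's inequality shows that its median is at least $\sqrt v-4/\eta\ge\sqrt v-1$. Thus $\sqrt v\le\|y_j\|+3\sqrt u$ except with probability $4e^{-u\eta^2}$.

Together these give $P\{T_{jl}>73uZ_j\mid\mathcal F_{jl}\}\le5e^{-u\eta^2}$. The conditional density of $Q$ with respect to $P$ is at most $e^{|\theta|\eta}\le e^{\eta^2}$. The same event therefore has conditional $Q$-probability at most $5e^{1-u}$, which proves (14).

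By conditional Cauchy–Schwarz and (14), the sum in (13) is at most
$$C\,\mathbb E_Q\sum_jV_{jj}^2\sum_l\frac{\tau_{jl}\rho_{jl}^2}{(1+T_{jl}/Z_j)^2}.$$
Here $\tau_{jl}\rho_{jl}^2=T_{j,l-1}-T_{jl}\le1\le Z_j$, so the inner sum is at most $4\int_0^\infty(1+x/Z_j)^{-2}dx=4Z_j$. By (10), we conclude that $\mathcal H(Q)\le C_1\theta^2$ for $|\theta|\le\eta$, with a universal $C_1\ge1$.

*Step 3: conclusion.* Herbst's argument gives $\log\mathbb Ee^{\theta(\mu-\mathbb E\mu)}\le C_1\theta^2$ in the same range. With $\theta=\eta/(4C_1)$,
$$P\{\lambda_i\le b\}\,P\{\lambda_i\ge b+2\eta\}\le e^{-\theta\eta}\,\mathbb Ee^{-\theta\mu}\,\mathbb Ee^{\theta\mu}\le e^{-\eta^2/(8C_1)}.$$
For $t\ge8$, take $\eta=t/2$, first with $b=M_i$ and then with $b=M_i-t$. For $t<8$ the theorem is trivial once $C$ is large enough. □

In particular, suppose each entry of $K_n$ on or above the diagonal is independently kept with probability $p$ and divided by $p$, or else set to zero. Given the data, every eigenvalue of the resulting symmetric matrix has sub-Gaussian fluctuations of order at most $R^2/(np)$.

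## 5 CONCLUDING REMARKS

The sampling variability of an eigenvalue of a bounded kernel matrix is controlled by that eigenvalue's own size. No separation from the rest of the spectrum is needed, and close neighbors improve the bound. The proof replaces convexity by a perturbation bound that uses both ends of each increment, together with a martingale form of the entropy method. It applies to any sum of independent positive semidefinite matrices of bounded trace, including Laplacians of graphs with independent edges.

The bounds concern fluctuations around the mean or median. They do not control the bias $\bar\lambda_i-\ell_i$, for which the perturbative results of Section 2 remain the appropriate tool. Our constants are large, and reducing them would matter for numerical confidence intervals. We also do not know whether the term $\|w\|_1$ in (3) can be removed.
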